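# A SHARP RANK THRESHOLD FOR LEARNING SINGULAR PHYLOGENIES AND HIDDEN MARKOV MODELS

Claude

*Autonomous unpublished manuscript*

We ask how singular the transition matrices of a Markov model on a tree can be before learning becomes intractable. Suppose that there are $k\ge4$ states, that any $r$ rows of each transition matrix are linearly independent with an inverse polynomial margin, and that every internal vertex has a descendant leaf within distance $D$. If $(D+1)(k-r)\ge k-1$, we show that learning is at least as hard as parity with noise, even when the tree is given. In all other cases we give a polynomial-time algorithm on the given tree. For hidden Markov models the threshold is $r\ge k/2+1$. On deep trees, losing a single dimension already makes learning hard.

**1. Introduction.** A Markov model on a tree draws a state at the root and passes it through a transition matrix on each edge. Only the leaves are observed. In a phylogeny the leaves are species and the states are nucleotides or amino acids. A hidden Markov model (HMM) is the case where the tree is a caterpillar. The learning problem is to approximate the joint law of the leaves from independent samples.

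With two states this can always be done in polynomial time [7]. For more states, Mossel and Roch [18] built on Chang's identifiability theorem [6] to give a polynomial-time algorithm for *nonsingular* models. They need determinants bounded below by a constant on general trees, and by an inverse polynomial for HMMs. Adapting a construction of Kearns et al. [13], they also observed that a four-state HMM with matrices of rank 2 can encode parity with noise. They suggested that hardness comes from matrices that are singular but not of rank 1.

This leaves a wide gap. In the easy models all $k$ rows of every matrix are independent, while the hard example has matrices with two equal rows. The standard scale between these extremes is the *Kruskal rank*, the largest $r$ such that any $r$ rows are independent. Earlier work bears on the gap in three ways.

- Spectral algorithms assume transition matrices of full rank [9, 20], or generic parameters [10]. The algorithm of [21] allows transitions of low rank, but imposes rank conditions that couple them to the emissions.
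- Kruskal's theorem [15] identifies a three-leaf model whose matrices have Kruskal rank $r$ when $3r\ge2k+2$. Allman, Matias and Rhodes [2] applied it to latent variable models, and Bhaskara, Charikar and Vijayaraghavan [3] made it robust. The resulting theorems for HMMs [1, 3] weaken the condition on the emissions and keep the transitions invertible.
- The hard example becomes nonsingular after a perturbation of size $n^{-\tau}$ [18]. For fixed $\tau$ this yields only a polynomial lower bound, since a learner can draw enough samples to see the perturbation.

We know of no earlier superpolynomial lower bound for a fixed number of states under a robust Kruskal rank condition with $r\ge2$.

Our main result is a lower bound that closes the gap for every $k\ge4$ and every depth. We perturb the parity model in a way that raises the Kruskal rank as far as possible and keeps the model hard. The learner can see the perturbation, and its effect depends on the secret. The main step is to simulate it *exactly* from noisy parity examples. A matching algorithm shows that the construction cannot be improved.

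Section 2 describes the hard models and Section 3 analyzes them. Section 4 gives the algorithm.

1.1. *Definitions and results.* Trees have $n\ge3$ leaves, have internal degrees 3, and are rooted at a leaf $\omega$. Thus each internal vertex has two children. The *depth* is the largest distance from an internal vertex to its nearest descendant leaf. The trees of depth 1 are the caterpillars rooted at one end. A tree of depth $D$ has $D\le\Delta\le D+1$, where $\Delta$ is the unrooted depth used in [18].

The state of a vertex $v$ is $\xi_v\in[k]$, and its law is $\pi_v$. We write $P^{uv}_{ij}=\mathbb P[\xi_v=j\mid\xi_u=i]$. Following [3], we say that a $k\times k$ matrix has *$(r,\beta)$-independent rows* if every $r\times k$ submatrix has least singular value at least $\beta$.

DEFINITION 1. A Markov model on a tree is *$(r,\beta)$-regular* if:

I. For every ordered pair $(u,v)$ of adjacent vertices, $P^{uv}$ has $(r,\beta)$-independent rows.

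II. For every vertex $v$ and state $i$, $\pi_v(i)\ge\beta$.

Decreasing $r$ or $\beta$ weakens the condition. For $r=k$, condition I is the lower bound on determinants of [18], up to a polynomial change in $\beta$.

Throughout, $k$ and $D$ are constants. A *learner* receives the tree, parameters $\varepsilon,\delta\in(0,1)$, and independent samples of the leaves. With probability $1-\delta$ it must output a distribution within total variation distance $\varepsilon$ of the leaf law. The output may be any circuit that evaluates the probabilities of a distribution. The learner is *efficient* if it runs in time $\mathrm{poly}(n,1/\varepsilon,1/\delta)$. It is *proper* if it outputs a $k$-state model on the given tree.

Our lower bounds use the noisy parity assumption, recalled in Section 1.2.

THEOREM 1. *Let $k\ge4$, $D\ge1$ and $r\ge1$ satisfy*
$$(D+1)(k-r)\ge k-1,$$
*and let $\kappa>0$. Under the noisy parity assumption, there is no efficient learner for $(r,n^{-\kappa})$-regular models on trees of depth at most $D$. This holds already for a constant $\varepsilon$.*

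The inequality is best possible.

THEOREM 2. *Let $D\ge1$ and $r\le k$ satisfy $(D+1)(k-r)\le k-2$. Given $\beta$, the $(r,\beta)$-regular models on trees of depth at most $D$ can be learned properly in time $\mathrm{poly}(n,1/\beta,1/\varepsilon,\log(1/\delta))$.*

Thus, under the assumption, HMMs with $k\ge4$ states and inverse polynomial margins are efficiently learnable exactly when $2r\ge k+2$. With 20 states, Kruskal rank 11 is easy and Kruskal rank 10 is hard, whereas Kruskal's condition asks for 14. Once $D\ge k-2$, only $r=k$ is easy. For nucleotides this happens at depth 2.

Without a bound on the depth, the margin in the lower bound can be a constant. So the nonsingularity condition in Theorem 1 of [18] cannot be lowered by even one step on this scale.

THEOREM 3. *Let $k\ge4$. Under the noisy parity assumption, there is a constant $\beta>0$ such that $(k-1,\beta)$-regular models on general trees have no efficient learner.*

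Theorem 3 is proved in the Appendix.

1.2. *Parity with noise.* For $s\in\{0,1\}^m$ and $x\in\{\pm1\}^m$, let $x^s=\prod_ix_i^{s_i}$. A *parity example* with secret $s$ is a pair $(x,z)$, where $x$ is uniform and $z$ is a sign with $\mathbb E[z\mid x]=\rho x^s$. In a *null example*, $z$ is instead a uniform sign independent of $x$. The following is implied by Conjecture 1 of [18].

CONJECTURE 1 (Noisy parity assumption). There is a constant $\rho\in(0,1)$ such that no $\mathrm{poly}(m)$-time algorithm recovers every $s$ from parity examples with probability $2/3$.

We fix such a $\rho$, which may be taken rational by adding noise. A quantity is *negligible* if it decays faster than every inverse polynomial in $m$, uniformly in $s$. All real numbers in our reductions can be computed to polynomially many bits. We ignore the resulting negligible rounding errors.

The next lemma is the usual passage from distinguishing to recovery (see [4]).

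LEMMA 1 (Reduction). *Suppose that for each large $m$ there is a tree, constructible in time $\mathrm{poly}(m)$, carrying models with leaf laws $P_s$, $s\in\{0,1\}^m$. Suppose that there are laws $P'_s$ and $P_\varnothing$, and a constant $\varepsilon_0>0$, such that:*

(i) *$d_{\rm TV}(P_s,P'_s)$ is negligible and $d_{\rm TV}(P'_s,P_\varnothing)\ge\varepsilon_0$;*

(ii) *$P_\varnothing$ can be sampled and evaluated in polynomial time;*

(iii) *a single polynomial-time procedure turns parity examples with secret $s$ into samples of $P'_s$, and null examples into samples of $P_\varnothing$, up to negligible error.*

*Then, under Conjecture 1, these models have no efficient learner with $\varepsilon=\varepsilon_0/8$.*

PROOF. Given examples of unknown type, convert them by (iii). Run the learner with $\delta=1/(10m)$, stopping it at its time bound. If it outputs $Q$, let $A=\{y:Q(y)>P_\varnothing(y)\}$, and otherwise let $A$ be empty.

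For parity examples, with probability at least $1-1/(9m)$ we have $d_{\rm TV}(Q,P'_s)\le\varepsilon_0/4$. In that case
$$P'_s(A)-P_\varnothing(A)\ge d_{\rm TV}(Q,P_\varnothing)-\varepsilon_0/4\ge\varepsilon_0/2.$$
For null examples, a fresh converted sample falls in $A$ with probability $P_\varnothing(A)$, whatever $A$ is. Comparing fresh converted samples with samples of $P_\varnothing$ therefore determines the type with error at most $1/(3m)$.

Now take parity examples and replace $x_i$ by a fresh sign. The results are parity examples if $s_i=0$ and null examples if $s_i=1$. Testing each $i$ recovers $s$. □

## 2. Overview of the construction.

2.1. *Counting dimensions.* Let $c=k-r$. At a vertex $v$, consider the space of functions of $\xi_v$ that have unbiased estimators based on nearby leaves below $v$. Moving up an edge lowers its dimension by at most $c$. Passing a vertex with a leaf attached raises it by at least $r-1$, unless the space fills up. In a tree of depth $D$, one can arrange to pass a leaf every $D$ edges. So if $r-1>Dc$, every hidden state can be observed locally. This is the hypothesis of Theorem 2.

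If $r-1\le Dc$, the losses can cancel the gains. We use this twice. Along the backbone of the tree, the emissions reveal one subspace and the transitions carry an orthogonal one, in which a parity is computed. Off the backbone, a path of $D+1$ edges can erase all $k-1$ nonconstant directions. From such paths we build side trees whose leaves reveal almost nothing.

2.2. *The hard models.* Assume the hypothesis of Theorem 1. It suffices to treat the largest allowed $r$, so let
$$c=\Big\lceil\frac{k-1}{D+1}\Big\rceil,\qquad r=k-c,\qquad d=\max\{2,k-Dc\}.$$
Then $1\le c\le k/2$ and $r\ge2$. Also $Dc\ge2$, since $(D+1)c\ge3$. It follows that
$$d\le c+1\qquad\text{and}\qquad d\le k-2.\tag{1}$$

Let $\pi$ give mass $1/4$ to each of the states $1,2,3$, and share the remaining mass equally among the other states. Define functions on $[k]$ by
$$a=(1,-1,-1,1,\dots,1),\qquad b=(-1,1,-1,1,\dots,1),\qquad\chi=ab.$$
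Under $\pi$, the functions $a$ and $b$ are independent uniform signs. Hence $\mathbf 1,\chi,b,a$ are orthonormal in $L^2(\pi)$.

Functions are column vectors. We write $U^*=U^T\operatorname{diag}(\pi)$, so that $f^*g$ is the inner product of $L^2(\pi)$. Let $\Pi=\mathbf 1\mathbf 1^*$, the matrix whose rows all equal $\pi$.

LEMMA 2 (A basis in general position). *There are constants $C,t_0>0$ and, for $0\le t\le t_0$, an orthonormal basis $\phi_0=\mathbf 1,\phi_1,\dots,\phi_{k-1}$ of $L^2(\pi)$ such that:*

(i) *$\phi_1,\phi_{k-2},\phi_{k-1}$ are within $Ct$ of $\chi,b,a$, respectively, in every coordinate;*

(ii) *every square submatrix of $\Phi=(\phi_0,\dots,\phi_{k-1})$ that uses column 0 has least singular value at least $t^C$.*

PROOF. Let $\Phi_0=(\mathbf 1,\chi,\dots,b,a)$ be an orthonormal basis with algebraic entries. If $A$ is skew-symmetric, with zeros in row and column 0, then $\Phi_0e^A$ is another orthonormal basis beginning with $\mathbf 1$.

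Fix a set of $q$ rows and a set $J\ni0$ of $q$ columns. The rotations of $\mathbf 1^\perp$ act transitively on its subspaces of a given dimension, and every rotation is an exponential. So for some $A$, the columns $J$ of $\Phi_0e^A$ span the polynomials of degree less than $q$ on $[k]$. The chosen minor is then a nonzero multiple of a Vandermonde determinant.

The product of all these minors is therefore a nonzero analytic function of $A$. Fix a rational $A$ where it does not vanish, and set $\Phi=\Phi_0e^{tA}$. Part (i) is immediate. Each minor is analytic in $t$ and nonzero at $t=1$. Its absolute value therefore exceeds a fixed power of $t$ for small $t>0$. The entries of $\Phi$ are bounded, so (ii) follows. □

*Matrices.* Let $\lambda=1-(2C+1)t$. Let $\tau$ be the linear map that exchanges $\phi_{k-1}$ and $\phi_{k-2}$ and fixes the other basis vectors. Define
$$G=\Pi+\lambda\phi_1\phi_1^*+t^2\sum_{j=2}^{r-1}\phi_j\phi_{j+c}^*,$$
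$$K_0=\lambda\phi_{k-1}\phi_{k-1}^*+t^2\sum_{j=c+1}^{k-2}\phi_j\phi_j^*,\qquad K_1=\tau K_0,$$
$$S=\Pi+t^2N,\qquad N=\sum_{j=1}^{r-1}\phi_j\phi_{j+c}^*.$$
The map $N$ sends $\phi_j$ to $\phi_{j-c}$ if $j>c$, and to 0 otherwise. Since $(D+1)c\ge k-1$, we have $N^{D+1}=0$.

For a secret of length $m\ge2$, set
$$\eta=\frac1{10m},\qquad\gamma=\frac\rho2(1+2\eta)^{-m}\in\Big[\frac\rho3,\frac\rho2\Big],\qquad t=\frac{t_1}m,$$
where $t_1>0$ is a small constant fixed in Lemma 4.

*The core.* Take a path $u_0,\dots,u_{m+1}$, where the root $u_0$ has law $\pi$. The edge $(u_0,u_1)$ carries $\Pi+\gamma K_0$. For $1\le i\le m$, the edge $(u_i,u_{i+1})$ carries $\Pi+K_{s_i}$. From each such $u_i$, an *emission path* of $D$ edges, each carrying $G$, leads to a leaf with state $y_i$.

Let $y_0$ and $y_{m+1}$ be the states of $u_0$ and $u_{m+1}$. We write $\mu_s$ for the law of $y=(y_0,\dots,y_{m+1})$, and $\mu_\varnothing=\pi^{\otimes(m+2)}$.

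*Side trees.* Define trees $I_h$, each to be hung from an existing vertex, with $S$ on every edge. The tree $I_0$ is a single edge ending in a leaf. The tree $I_h$ is a path of $D+1$ edges ending in a leaf, with a copy of $I_{h-1}$ hung from each of its $D$ interior vertices. It has at most $(D+1)^h$ leaves.

Hang $I_h$, with $h=\lceil\log_2m\rceil$, from each interior vertex of each emission path. When $D=1$ there are no side trees.

*Padding.* Finally, make $u_{m+1}$ the top of a caterpillar whose edges carry the identity. Its leaves are copies of $y_{m+1}$. Their number is a polynomial in $m$, chosen below.

The resulting tree has depth at most $D$, has polynomial size, and does not depend on $s$.

**3. Analysis of the reduction.** We write $\|\cdot\|_2$ for the Euclidean norm and its operator norm. We write $\|X\|$ for the largest $\ell_1$ norm of a row of $X$. This norm is submultiplicative and equals 1 on stochastic matrices. The matrix $X\odot Y$ has as its $i$th row the tensor product of the $i$th rows of $X$ and $Y$, so $\|X\odot Y\|\le\|X\|\|Y\|$.

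3.1. *Regularity.* The matrices $G$, $S$, $\Pi+K_0$, $\Pi+K_1$ and $\Pi+\gamma K_0$ have row sums 1 and preserve $\pi$. They are also nonnegative for small $t$. Indeed, $\phi_j(i)^2\le1/\pi(i)\le4k$, so by Lemma 2(i) every entry in column $l$ is at least
$$\pi(l)\big[1-\lambda(1+Ct)^2-4k^2t^2\big]=\pi(l)\big[t-O(t^2)\big].$$
Thus the model is well defined, and every vertex has law $\pi$. All five matrices have the form treated in the next lemma, with $w=\gamma t^2$.

LEMMA 3 (Kruskal rank). *Let $P=\Pi+\sum_{j=1}^{r-1}w_j\phi_{p_j}\phi_{q_j}^*$, where $0<w\le w_j\le1$ and each of $(p_j)$ and $(q_j)$ consists of distinct nonzero indices. Then $P$ and its time reversal $\operatorname{diag}(\pi)^{-1}P^T\operatorname{diag}(\pi)$ have $(r,wt^C/\sqrt{4k})$-independent rows.*

PROOF. Write $P=\Phi_pW\Phi_q^*$, where $\Phi_p=(\mathbf 1,\phi_{p_1},\dots,\phi_{p_{r-1}})$, $\Phi_q$ is defined likewise, and $W=\operatorname{diag}(1,w_1,\dots,w_{r-1})$. If a row vector $x$ is supported on $r$ states, Lemma 2(ii) gives $\|x\Phi_pW\|_2\ge wt^C\|x\|_2$. The matrix $\Phi_q^T\operatorname{diag}(\pi)^{1/2}$ has orthonormal rows, and $\pi\ge1/(4k)$. Hence $\|xP\|_2\ge wt^C\|x\|_2/\sqrt{4k}$. The reversal is $\Phi_qW\Phi_p^*$, which has the same form. □

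The model is therefore $(r,m^{-C'})$-regular for a constant $C'$ and all large $m$, whatever the padding. We pad so that $n\ge m^{C'/\kappa}$. The model is then $(r,n^{-\kappa})$-regular.

3.2. *Exact simulation.* Let $\mathbf e$ be the first coordinate vector of $\mathbb R^{r-1}$.

LEMMA 4 (Law of the core). *There is a constant $t_1>0$ such that, for $0\le t\le t_1/m$,*
$$\mu_s(y)=\mu_\varnothing(y)\big(1+\gamma F_s(y)\big),$$
*where*
$$F_s(y)=\psi(y_0)^TM_{s_1}(y_1)\cdots M_{s_m}(y_m)\,\psi(y_{m+1}).$$
*The vectors $\psi(j)$ and matrices $M_\sigma(j)$, for $j\in[k]$ and $\sigma\in\{0,1\}$, do not depend on $s$ and satisfy*
$$\|\psi(j)-a(j)\mathbf e\|_2\le\eta,\qquad\|M_\sigma(j)-\chi(j)^\sigma\mathbf e\mathbf e^T\|_2\le\eta.\tag{2}$$
*Moreover, $d_{\rm TV}(\mu_s,\mu_\varnothing)\ge\rho/12$.*

PROOF. An emission path has transition matrix
$$G^D=\Pi+\lambda^D\phi_1\phi_1^*+t^{2D}\sum_{l=2}^{k-1-Dc}\phi_l\phi_{l+Dc}^*.$$
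Let $g_j$ be its $j$th column divided by $\pi(j)$, and let $E_j=\operatorname{diag}(g_j)$. Then
$$g_j\in\operatorname{span}(\phi_0,\dots,\phi_{d-1}),\qquad\mathbf 1^*g_j=1,\qquad g_j=\mathbf 1+\chi(j)\chi+O(t).$$
By (1), the matrices $K_0$ and $K_1$ involve only basis vectors of index at least $d$. Therefore
$$\Pi E_j\Pi=\Pi,\qquad\Pi E_jK_\sigma=0,\qquad K_\sigma E_j\Pi=0.\tag{3}$$

Summing over the hidden states, $\mu_s(y)$ equals $\prod_{i=0}^m\pi(y_i)$ times the $(y_0,y_{m+1})$ entry of
$$(\Pi+\gamma K_0)E_{y_1}(\Pi+K_{s_1})\cdots E_{y_m}(\Pi+K_{s_m}).$$
By (3), all mixed terms vanish, and the product equals
$$\Pi+\gamma K_0E_{y_1}K_{s_1}\cdots E_{y_m}K_{s_m}.$$

Let $U_0$ be the $k\times(r-1)$ matrix whose first column is $\sqrt\lambda\,\phi_{k-1}$ and whose other columns are $t\phi_l$ for $c+1\le l\le k-2$. Let $U_1=\tau U_0$. Then $K_\sigma=U_\sigma U_0^*$. The formula for $\mu_s$ follows, with $\psi(j)^T$ the $j$th row of $U_0$ and
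$$M_\sigma(j)=U_0^*E_jU_\sigma.$$

Up to errors $O(t)$, we have $U_0=a\mathbf e^T$ and $U_1=b\mathbf e^T$. Also
$$\mathbb E_\pi\big[a(1+\chi(j)\chi)a\big]=1,\qquad\mathbb E_\pi\big[a(1+\chi(j)\chi)b\big]=\chi(j).$$
So both left-hand sides in (2) are $O(t)$, with constants independent of $m$. Choosing $t_1$ small gives (2).

Finally, (2) shows that $F_s(y)$ differs from the sign $a(y_0)a(y_{m+1})\prod_{i=1}^m\chi(y_i)^{s_i}$ by at most $(1+\eta)^{m+2}-1<1/2$. Hence $d_{\rm TV}(\mu_s,\mu_\varnothing)=\frac\gamma2\mathbb E_{\mu_\varnothing}|F_s|\ge\gamma/4\ge\rho/12$. □

We cannot discard the errors in (2), since the learner may use many more than $1/\eta^2$ samples. Instead, at a few random positions we guess $s_i$ and insert the corresponding correction. A wrong guess leaves an unobserved uniform sign in the label, so it contributes zero on average. Filtering parities by rerandomizing coordinates is a familiar device (see, e.g., [8]).

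LEMMA 5 (Simulation). *For $0\le t\le t_1/m$, there is a polynomial-time procedure that reads one example and either rejects or outputs some $y$. It accepts with probability $1/2$. Given acceptance, $y$ has law $\mu_s$ for a parity example with secret $s$, and law $\mu_\varnothing$ for a null example.*

PROOF. Let $R_\sigma(j)=M_\sigma(j)-\chi(j)^\sigma\mathbf e\mathbf e^T$. Given $(x,z)$, draw $y_0$ and $y_{m+1}$ independently from $\pi$. Independently for each $1\le i\le m$, make one of three moves.

- With probability $1/(1+2\eta)$, draw $y_i$ from $\pi$ conditioned on $\chi(y_i)=x_i$, and set $A_i=\mathbf e\mathbf e^T$.
- For each $\sigma\in\{0,1\}$, with probability $\eta/(1+2\eta)$, draw $y_i$ from $\pi$ independently of $x_i$, and set $A_i=\eta^{-1}x_i^\sigma R_\sigma(y_i)$.

Put
$$W=\tfrac12\,z\,\psi(y_0)^TA_1\cdots A_m\psi(y_{m+1}).$$
By (2), $\|A_i\|_2\le1$ and $|W|\le(1+\eta)^2/2\le1$. Output $y$ with probability $(1+W)/2$, and otherwise reject.

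For each $i$ and each state $j$,
$$\begin{aligned}\mathbb E\big[x_i^{s_i}A_i\mathbf 1_{\{y_i=j\}}\big]&=\frac{\pi(j)}{1+2\eta}\Big(\chi(j)^{s_i}\mathbf e\mathbf e^T+\sum_{\sigma}\mathbb E[x_i^{s_i+\sigma}]\,R_\sigma(j)\Big)\\&=\frac{\pi(j)}{1+2\eta}M_{s_i}(j),\end{aligned}$$
because $\mathbb E[x_i^{s_i+\sigma}]$ is 1 if $\sigma=s_i$ and 0 otherwise.

For a parity example, conditioning on $x$ lets us replace $z$ by $\rho x^s$ in expectations. The triples $(x_i,y_i,A_i)$ are independent. So for every pattern $\bar y$,
$$\mathbb E\big[W\mathbf 1_{\{y=\bar y\}}\big]=\frac\rho2(1+2\eta)^{-m}\mu_\varnothing(\bar y)F_s(\bar y)=\gamma\mu_\varnothing(\bar y)F_s(\bar y).$$
Before rejection, $y$ has law $\mu_\varnothing$. By Lemma 4, the procedure thus outputs $\bar y$ with probability $\mu_s(\bar y)/2$. For a null example the last expectation is zero, and the probability is $\mu_\varnothing(\bar y)/2$. □

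3.3. *Side trees.* Hiding a state behind deep subtrees is the method of Mossel's sample lower bounds [17]. Here every vertex has a leaf nearby, so we rely on exact cancellation.

Let $X_h$ be the matrix whose $i$th row is the law of the leaves of $I_h$, given state $i$ at the vertex it hangs from. Let $\nu_h=\pi X_h$ and $\alpha_h=\|X_h-\Pi X_h\|$. Every row of $X_h$ is within $\alpha_h$ of $\nu_h$ in $\ell_1$.

LEMMA 6 (Side trees reveal little). *For large $m$ and all $h$, $\alpha_h\le2m^{-h}$.*

PROOF. Clearly $\alpha_0\le2$. For $h\ge1$, write $X_h=SX'$, where $X'$ is the channel from the first interior vertex of the path to the leaves.

Replace the leaves of the $D$ copies of $I_{h-1}$ by independent draws from $\nu_{h-1}$. This gives a channel $X''$ with $\|X'-X''\|\le D\alpha_{h-1}$. Every column of $X''$ is a multiple of a column of $S^D$. Since $N\Pi=\Pi N=0$, we have $NS^D=t^{2D}N^{D+1}=0$, and so $NX''=0$. Therefore
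$$X_h-\Pi X_h=t^2NX'=t^2N(X'-X'').$$
It follows that $\alpha_h\le t^2\|N\|D\,\alpha_{h-1}$. The factor is $O(m^{-2})$. □

PROOF OF THEOREM 1. Let $P_s$ be the leaf law of the model of Section 2.2, which is $(r,n^{-\kappa})$-regular by Section 3.1. Define $P'_s$ by drawing $y$ from $\mu_s$, copying $y_{m+1}$ to the padding leaves, and filling each side tree with an independent draw from $\nu_h$. Define $P_\varnothing$ in the same way from $\mu_\varnothing$.

Conditioning on the states of the core and using Lemma 6 gives $d_{\rm TV}(P_s,P'_s)\le mD\alpha_h$, which is negligible. Lemma 4 gives $d_{\rm TV}(P'_s,P_\varnothing)\ge\rho/12$. The law $\nu_h$ comes from a known tree model of polynomial size, so $P_\varnothing$ can be sampled and evaluated efficiently. Lemma 5, repeated up to $m$ times per sample, converts the examples. Lemma 1 now applies. □

REMARK. By Lemma 5, the expectation of a bounded function under $P'_s$ is twice the expectation of a bounded function of one example. So the reduction takes statistical queries to statistical queries. Parities cannot be learned from polynomially many such queries of inverse polynomial tolerance [12]. For statistical query learners, Theorem 1 therefore holds unconditionally.

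**4. Learning above the threshold.** We now prove Theorem 2. With $c=k-r$, its hypothesis reads
$$r-1\ge Dc+1.\tag{4}$$

For a vertex $v$ and a set $A$ of leaves, let $P^{vA}$ be the matrix of conditional probabilities of $\xi_A$ given $\xi_v$. For adjacent $u,v$, let $\mathcal L_\ell(u,v)$ be the set of leaves within distance $\ell$ of $v$ that lie on its side of the edge. Let $V_\ell(u,v)\subseteq\mathbb R^k$ be the column space of $P^{v\mathcal L_\ell(u,v)}$. This space contains $\mathbf 1$, increases with $\ell$, and is $\mathbb R^k$ when $v$ is a leaf.

4.1. *Observing hidden states.* For subspaces $O,V\subseteq\mathbb R^k$, let $O\cdot V$ be the span of their coordinatewise products. If $v$ has neighbors $u,v',v''$, conditional independence gives
$$V_{\ell+1}(u,v)=\big(P^{vv'}V_\ell(v,v')\big)\cdot\big(P^{vv''}V_\ell(v,v'')\big).\tag{5}$$
The next inequality is Lemma 6 of Randriambololona [19], stated there for codes over finite fields. We include a proof of the case we need.

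LEMMA 7 (Growth of products). *Let $O$ be the column space of a stochastic $k\times k$ matrix of Kruskal rank at least $r$, and let $\mathbf 1\in V$. Then $\dim(O\cdot V)\ge\min\{k,\dim V+r-1\}$.*

PROOF. Suppose that $H=O\cdot V$ is not $\mathbb R^k$. Take a nonzero vector $w$ orthogonal to $H$, in the standard inner product, with minimal support $J$. By minimality, the restriction $H|_J$ has dimension $|J|-1$.

The spaces $(wO)|_J$ and $V|_J$ are orthogonal, so $\dim O|_J+\dim V|_J\le|J|$. Since $V|_J\ne0$, we have $O|_J\ne\mathbb R^J$. This forces $|J|>r$, and hence $\dim O|_J\ge r$. Thus $\dim H|_J\ge\dim V|_J+r-1$.

Finally, $V\subseteq H$ because $\mathbf 1\in O$. So restriction to $J$ has a kernel on $H$ at least as large as on $V$. Adding the dimensions of the kernels proves the claim. □

LEMMA 8 (Local observability). *Let $L=kD^2+k$ and assume (4). There is a constant $C_0$ such that, in every $(r,\beta)$-regular model of depth at most $D$, each matrix $P^{v\mathcal L_L(u,v)}$ has $k$th singular value at least $\beta^{C_0}$.*

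PROOF. We first show that these matrices have rank $k$. For a nonroot vertex $v$ with parent $u$, write $V_\ell(v)=V_\ell(u,v)$. Call $v$ *$\ell$-visible* if $V_\ell(v)=\mathbb R^k$. We claim that an internal vertex $w_0$ with an $\ell$-visible child is $(\ell+kD)$-visible.

Construct $w_1,w_2,\dots$ as follows. Given $w_j$ and a chosen $\ell$-visible child, let $w'$ be the other child. If $w'$ is a leaf, set $w_{j+1}=w'$ and stop. Otherwise, let $w_{j+1}$ be the parent of a nearest descendant leaf of $w'$, and choose that leaf as its visible child. In both cases $w_{j+1}$ is within distance $D$ of $w_j$.

For $j\le k$, let $f_j=\dim V_{\ell+(k-j)D}(w_j)$. If $j<k$ and $w_j$ is internal, (5) shows that this space contains
$$O\cdot\big(P^{w_jw_{j+1}}V_{\ell+(k-j-1)D}(w_{j+1})\big),$$
where $O$ is the column space of the matrix leading to the chosen child. The second factor contains $\mathbf 1$. It has dimension at least $f_{j+1}-Dc$, since each edge has a kernel of dimension at most $c$. Lemma 7 and (4) give
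$$f_j\ge\min\{k,f_{j+1}+1\}.$$
Either the sequence reaches a leaf within $k$ steps, and there $f_j=k$, or it continues for $k$ steps. In both cases $f_0=k$, which proves the claim. By induction on the distance to the nearest descendant leaf, every nonroot vertex is $kD^2$-visible.

For an edge directed toward the root, apply the same recursion along the path of ancestors, one edge at a time. Each internal ancestor has a $kD^2$-visible child off this path, and the path ends at the leaf $\omega$. So radius $kD^2+k$ suffices in this direction.

We now make the bound quantitative. The matrix in question depends only on the model in the ball of radius $L$ about $v$. There are finitely many shapes for this ball, with $u$ and the leaves marked. For each shape that occurs, fix one tree of depth at most $D$ containing it. A regular model on the ball extends to a regular model on that tree by identity matrices. So it is enough to consider one fixed tree and one directed edge.

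For $0<\beta\le1/k$, the $(r,\beta)$-regular models on this tree form a nonempty compact set. The $k$th singular value is continuous and positive on this set, so its minimum $g(\beta)$ is positive. The function $g$ is nondecreasing, and it is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function of one variable is bounded by a polynomial near infinity ([5], Section 2.6). Applying this to $x\mapsto1/g(1/x)$ gives $g(\beta)\ge\beta^{C_0}$ for small $\beta$. Increasing $C_0$ covers all $\beta\le1/k$. □

4.2. *From local to global error.* For a nonroot vertex $v$ with parent $u$, let $B_v$ be the set of all leaves on its side of the edge, and put
$$A_v=\mathcal L_L(u,v),\qquad C_v=\mathcal L_L(v,u).$$
For internal $v$, let $W_v$ be the set of leaves within distance $L+1$ of $v$. We write $P[A]$ for the law of $\xi_A$, and $P[C,A]$ for a joint law arranged as a matrix. The entrywise $\ell_1$ norm is $|\cdot|_1$.

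The next proof adapts to trees the observable-operator argument of Hsu, Kakade and Zhang [9].

LEMMA 9 (Local marginals suffice). *Let $P$ and $Q$ be models on the same tree, where $P$ satisfies condition II. Suppose that, for each internal $v$ with parent $u$, the matrices $P^{uC_v}$ and $Q^{vA_v}$ have right inverses of norm at most $\Lambda\ge1$, and $|P[W_v]-Q[W_v]|_1\le\zeta$. Then the two leaf laws are at $\ell_1$ distance at most*
$$\zeta\Lambda+(1+\zeta')^n-1,\qquad\text{where }\zeta'=2\zeta\Lambda^3/\beta.$$

PROOF. For internal $v$, let $\Gamma_v$ be the right inverse of $Q^{vA_v}$ multiplied by $Q^{vB_v}$. For a leaf, let $\Gamma_v=I$. Then $\|\Gamma_v\|\le\Lambda$ and $Q^{vA_v}\Gamma_v=Q^{vB_v}$.

Let $v$ have parent $u$ and children $v',v''$. Put $A'=A_{v'}\cup A_{v''}$ and $\Gamma'=\Gamma_{v'}\otimes\Gamma_{v''}$. The Markov property of $Q$ gives
$$Q[C_v,A_v]\Gamma_v=Q[C_v,B_v]=Q[C_v,A']\Gamma'.$$
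The sets $C_v$, $A_v$ and $A'$ lie in $W_v$, so
$$\big|P[C_v,A_v]\Gamma_v-P[C_v,A']\Gamma'\big|_1\le2\zeta\Lambda^2.$$
For any $A\subseteq B_v$ we have $P[C_v,A]=(P^{uC_v})^T\operatorname{diag}(\pi_u)P^{uA}$. Multiply on the left by the transposed right inverse of $P^{uC_v}$, and then by $\operatorname{diag}(\pi_u)^{-1}$. This increases $|\cdot|_1$ by a factor of at most $\Lambda/\beta$. Hence
$$\|P^{uA_v}\Gamma_v-P^{uA'}\Gamma'\|\le\zeta'.\tag{6}$$

Let $e_v=\|P^{uA_v}\Gamma_v-P^{uB_v}\|$, which is zero at leaves. We have
$$P^{uA'}\Gamma'=P^{uv}\big[(P^{vA_{v'}}\Gamma_{v'})\odot(P^{vA_{v''}}\Gamma_{v''})\big],$$
$$P^{uB_v}=P^{uv}\big[P^{vB_{v'}}\odot P^{vB_{v''}}\big].$$
All matrices in the second line are stochastic. Together with (6), this gives
$$1+e_v\le(1+e_{v'})(1+e_{v''})+\zeta'\le(1+\zeta')(1+e_{v'})(1+e_{v''}).$$
There are fewer than $n$ internal vertices, so $e_v\le(1+\zeta')^n-1$ for all $v$.

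Take $v$ to be the child of the root. The leaf law of $Q$ is $Q[\omega,A_v]\Gamma_v$. It is within $\zeta\Lambda$ of $P[\omega,A_v]\Gamma_v$, which is within $e_v$ of the leaf law of $P$. □

4.3. *The algorithm.* It remains to find a model with the right local marginals.

PROOF OF THEOREM 2. The matrices in Lemma 8 have bounded size. So we can choose $\Lambda=O(\beta^{-C_0})$ such that any matrix of this size with $k$th singular value at least $\beta^{C_0}/2$ has a right inverse of norm at most $\Lambda$. Put $\zeta=\varepsilon\beta/(8n\Lambda^3)$.

The sets $W_v$ also have bounded size. By Hoeffding's inequality, $O(\zeta^{-2}\log(n/\delta))$ samples give empirical laws $\hat P[W_v]$ that are all within $\zeta/4$ of $P[W_v]$, with probability $1-\delta$.

We search for a probability vector $p_v$ at each vertex and a stochastic matrix $Q^{uv}$ on each edge directed away from the root. All entries are multiples of $1/M$. For internal $v$, consider the ball of radius $L+1$ about $v$, with top vertex $o$. Let $\tilde Q_v$ be the law on $W_v$ obtained by starting from $p_o$ and applying the matrices in the ball. The constraints are:

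1. $|p_uQ^{uv}-p_v|_1\le\zeta/(8n)$ for every edge.
2. $|\tilde Q_v-\hat P[W_v]|_1\le\zeta/2$ for every internal $v$.
3. $Q^{vA_v}$ has $k$th singular value at least $\beta^{C_0}/2$ for every internal $v$.

Rounding the true parameters changes each of these quantities by $O(1/M)$. By Lemma 8, there is a solution when $M$ is a large constant multiple of $n/(\zeta\beta^{C_0})$.

Each constraint can be checked in polynomial time and involves only the variables in one ball. A ball has a bounded number of variables, each with $M^{O(1)}$ values. The centers of the balls containing a given variable form a subtree. Dynamic programming over the tree, with one table for each ball, therefore finds a solution in time $nM^{O(1)}$.

Output the model $Q$ with root law $p_\omega$ and these matrices. By constraint 1, its law at any vertex $o$ is within $\zeta/4$ of $p_o$. Hence $|Q[W_v]-P[W_v]|_1\le\zeta$. Lemma 8 and constraint 3 supply the right inverses in Lemma 9, where $\zeta'=\varepsilon/(4n)$. The $\ell_1$ error is at most $\varepsilon/8+e^{\varepsilon/4}-1<\varepsilon$. □

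**5. Concluding remarks.** The results have the following limits.

- The lower bounds hold whether or not the tree is given. Theorem 2 needs the tree, unlike the main theorems of [18]. Is the threshold the same when the topology must also be found?
- At bounded depth, our hard models have margin $n^{-\kappa}$ for an arbitrarily small $\kappa>0$. This matches the inverse polynomial regime of [18] for HMMs. We have not determined the threshold when both the depth and the margin are constant.
- The construction needs four orthogonal functions, so Theorem 1 does not cover $k=3$. For $k=2$, no rank condition is needed [7].
- The exponent in Theorem 2 depends on $k$ and $D$, and Lemma 8 does not make it explicit. It would be interesting to know how it grows near the threshold.

## APPENDIX: TREES OF UNBOUNDED DEPTH

Without a depth constraint, the side trees can be complete binary trees with a fixed matrix. Take the basis of Lemma 2 at the constant value $t=t_0$, and now let
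$$N=\sum_{j=1}^{k-2}\phi_j\phi_{j+1}^*,\qquad S=\Pi+\theta N.$$
Here $\theta\in(0,1)$ is a constant small enough that $S$ is nonnegative and $\theta\|N\|\le1/4$. We have $N^{k-1}=0$. By Lemma 3, $S$ and its reversal have $(k-1,\beta)$-independent rows for a constant $\beta>0$.

Let $I_0$ be a single edge ending in a leaf. Let $I_{h+1}$ be an edge with two copies of $I_h$ hung from its lower end. Put $S$ on every edge, and define $X_h$, $\nu_h$ and $\alpha_h$ as in Section 3.3.

Chains with second eigenvalue zero were studied on trees by Mossel [16]. Koehler and Mossel [14] showed that, for such chains, low-degree functions of the leaves are uncorrelated with the root. The next lemma combines that cancellation with a linearization in the spirit of Janson and Mossel [11].

LEMMA 10 (Doubly exponential decay). *For all $j\ge0$, $\alpha_{(k-1)j}\le4^{-2^j}$.*

PROOF. Let $Y_h=X_h-\mathbf 1\nu_h$, so that $\alpha_h=\|Y_h\|$ and $Y_0=\theta N$. Since $X_{h+1}=S(X_h\odot X_h)$ and $N\mathbf 1=0$,
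$$Y_{h+1}=\theta NY_hH_h+\theta N(Y_h\odot Y_h).$$
Here $H_h$ maps a row vector $w$ to $w\otimes\nu_h+\nu_h\otimes w$, and $\|H_h\|\le2$. Thus $\alpha_0\le1/4$ and $\alpha_{h+1}\le(2\alpha_h+\alpha_h^2)/4\le\alpha_h$.

Iterate the recursion $k-1$ times, substituting only in the linear term. The term linear in $Y_h$ acquires the factor $N^{k-1}=0$. The remaining terms give
$$\alpha_{h+k-1}\le\sum_{i=1}^{k-1}4^{-i}2^{i-1}\alpha_{h+k-1-i}^2\le\alpha_h^2.\qquad\square$$

PROOF OF THEOREM 3. For $f\in\{a,\chi\}$, the matrix $\Pi_f=\Pi+ff^*$ is conditional expectation given $f$. The matrix $G_f=(I+\Pi_f)/2$ is stochastic and invertible, preserves $\pi$, and satisfies
$$G_f^m=\Pi_f+2^{-m}(I-\Pi_f).$$
Let $Z$ be the permutation matrix exchanging states 1 and 2. It preserves $\pi$, and $Za=b$.

Consider the core of Section 2.2 with $D=1$ and $t=0$, to which Lemmas 4 and 5 apply. Its first edge, its other backbone edges and its emission edges carry, respectively,
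$$(\gamma I+(1-\gamma)\Pi)\Pi_a,\qquad Z^{s_i}\Pi_a,\qquad\Pi_\chi.$$
Each has the form $T\Pi_f$, where $T$ is stochastic, preserves $\pi$, and has an inverse of bounded norm.

Replace each such edge by a path of $m$ edges carrying $TG_f,G_f,\dots,G_f$. From each new vertex hang $I_h$, with $h=(k-1)\lceil\log_2m\rceil$. The tree has polynomial size and does not depend on $s$. Every vertex has law $\pi$, and every matrix either equals $S$ or has an inverse of bounded norm. So the model is $(k-1,\beta)$-regular for a constant $\beta>0$.

Let $P_s$ be its leaf law. Define $P'_s$ and $P_\varnothing$ from $\mu_s$ and $\mu_\varnothing$ by filling the side trees with independent draws from $\nu_h$. By Lemma 10 and the formula for $G_f^m$,
$$d_{\rm TV}(P_s,P'_s)=O(m^24^{-m}+m2^{-m}).$$
The other hypotheses of Lemma 1 hold as in the proof of Theorem 1. □

The reduction also works for $\theta=0$. Every matrix then either has rank 1 or has a determinant whose absolute value is bounded away from 0 and 1. Mossel and Roch [18] suggested that their algorithm might extend to models in which every matrix with small determinant is close to rank 1. For $k\ge4$, under the noisy parity assumption, that condition alone is not enough.
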